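# Robust Gain Scheduling Is Undecidable Even Approximately, for Continuously Scheduled and for Unrestricted Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust gain-scheduling design is usually replaced by a finite program with Linear Matrix Inequality (LMI) and nonlinear equality constraints, at the price of an unknown conservatism. We show that no algorithm can keep this conservatism finite for all continuous-time linear plants that depend polynomially on bounded time-varying parameters.

First, we construct plants with one state, two measured parameters and an uncertain feedthrough. For each of them, either a static, polynomially scheduled gain achieves $L_2$-gain 1 with a quadratic Lyapunov function, or no continuously scheduled controller of any order is stabilizing. It is undecidable which case occurs.

Second, we construct plants of a fixed size, with unmeasured parameters only and no feedthrough. For each of them, either a linear periodic controller achieves the decay $e^{-t}$, or every causal controller, linear or not, admits the growth $e^{t}$. Again it is undecidable which case occurs.

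In contrast, design with a constant quadratic Lyapunov function is decidable if the schedule may switch, or if the plant has no feedthrough.

**Key words:** Robust gain-scheduling control, time-varying uncertainty, output feedback, undecidability, word problem, Hilbert's tenth problem.

## 1 Introduction

Much of robust controller design replaces the specification by a finite program

$$(D)\qquad \text{minimize } d^Tx\quad\text{subject to}\quad \mathcal A(x)\le 0,\quad \mathcal B(x)=0,$$

where $\mathcal A$ is affine and symmetric and $\mathcal B$ is polynomial. Fares, Noll and Apkarian [8] gave such a program for plants in which some time-varying parameters are measured on-line and the others are uncertain. They solved it locally by sequential semidefinite programming, and assessed the result against the lower bound obtained by dropping $\mathcal B(x)=0$.

Since $(D)$ expresses only sufficient conditions, a more basic question remains. What is the best performance that feedback can achieve, and can it be computed, at least roughly? The two limiting cases suggest that it can.

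**Example 1.** If all parameters are measured, design with a constant quadratic Lyapunov function is a convex problem [2, 3, 19, 21]. □

**Example 2.** If no parameter is measured, the same approach leads to bilinear matrix inequalities. These are NP-hard in general [25]. They have finitely many unknowns, however, and Tarski's algorithm [24] decides them. □

One might therefore expect the mixed problem to be expensive but solvable, with richer multipliers and Lyapunov functions eventually closing the gap between upper and lower bounds. We prove that this is false for two natural classes of controllers.

- For controllers of any order that depend continuously on the measured parameters, no algorithm distinguishes optimal gain at most 1 from optimal gain $\infty$ (Theorem 4). This holds for first-order plants with two measured parameters and an uncertain feedthrough. It remains true if a quadratic Lyapunov function is required.
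- Consequently, no computable program of the form $(D)$ has finite conservatism on all plants relative to this class. There is also no computable convergent sequence of lower bounds, and no computable bound on the size of the controller's scheduling block (Corollary 5).
- For arbitrary causal controllers, no algorithm distinguishes optimal exponential rate at most $-1$ from optimal rate at least $+1$ (Theorem 9). This holds for plants of one fixed size, with no measured parameter, no feedthrough and noise-free outputs.

Both proofs start from the same observation. An unmeasured parameter can imitate the controller's own action and thereby keep a measurement at zero. This lets a linear plant impose nonconvex constraints on any controller, including a nonlinear one. In the first theorem the constraints describe a simplicial complex. In the second they describe a differential equation that recognizes integers.

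Section 2 fixes the setting and records the decidable cases. Sections 3 and 4 treat the two classes of controllers, and Section 5 compares the results with earlier work.

## 2 The Design Problem

Consider the plant

$$\begin{pmatrix}\dot x\\ z\\ y\end{pmatrix}=\begin{pmatrix}A(\theta)&B_1(\theta)&B_2(\theta)\\ C_1(\theta)&D_{11}(\theta)&D_{12}(\theta)\\ C_2(\theta)&D_{21}(\theta)&D_{22}(\theta)\end{pmatrix}\begin{pmatrix}x\\ w\\ u\end{pmatrix},\tag{1}$$

whose entries are polynomials in $\theta=(\theta_m,\theta_u)$ with rational coefficients. The part $\theta_m$ is measured and the part $\theta_u$ is not. A parameter trajectory is *admissible* if it is measurable and all its components lie in $[-1,1]$. We call $D_{22}$ the *feedthrough*.

The plants constructed below satisfy $D_{22}(0)=0$. They can therefore be written as the linear fractional transformations (LFT) of [8], with repeated scalar blocks.

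A *scheduled controller* has the form

$$\dot x_K=A_K(\theta_m)x_K+B_K(\theta_m)y,\qquad u=C_K(\theta_m)x_K+D_K(\theta_m)y.\tag{2}$$

It is *continuous* if its matrices are continuous in $\theta_m$. It is an *LFT controller of scheduling size $s$* if it is a well-posed feedback connection of a time-invariant system with an $s\times s$ block $\operatorname{diag}(\theta_{m1}I,\theta_{m2}I,\dots)$. The design requirements are the following.

- The loop is well posed, that is, $I-D_KD_{22}$ is invertible for every parameter value.
- The closed loop is internally stable for all admissible trajectories.
- Its $L_2$-gain from $w$ to $z$ is at most $\gamma$ for all admissible trajectories.

Let $\gamma_{\rm opt}$ be the infimum of such $\gamma$ over continuous controllers of all orders, with $\inf\emptyset=\infty$. A well-posed controller is a *quadratic solution at level $\gamma$* if there is a constant $\mathcal P>0$ such that the closed-loop matrices satisfy

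$$\begin{pmatrix}A_{c}^T\mathcal P+\mathcal PA_{c}&\mathcal PB_{c}&C_{c}^T\\ B_{c}^T\mathcal P&-\gamma I&D_{c}^T\\ C_{c}&D_{c}&-\gamma I\end{pmatrix}<0\quad\text{for all }\theta.\tag{3}$$

Such a controller meets the three requirements. We use Tarski's theorem [24] in this form: an algorithm decides every first-order sentence about real numbers built from polynomial equations and inequalities with rational coefficients.

**Proposition 1.** *For rational $\gamma$, the existence of a quadratic solution of unspecified order is decidable in each of the following cases.*

1. *The controller may be discontinuous in $\theta_m$.*
2. *The controller must be continuous, and either $D_{22}\equiv0$ or there is no measured parameter.*

**Proof.** Let $n$ be the plant order. After a constant change of controller coordinates, the controller block of $\mathcal P$ is the identity and its off-diagonal block has at most $n$ nonzero columns. Delete the controller states belonging to the other columns. This leaves $D_K$ unchanged and replaces (3) by a principal submatrix. Hence order at most $n$ suffices.

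For each such order, Tarski's algorithm decides the sentence "there is $\mathcal P>0$ such that for every $\theta_m$ some matrix $K=(A_K,B_K,C_K,D_K)$ is well posed and satisfies (3) for all $\theta_u$". If the sentence is true, each $K$ also works near its $\theta_m$. By compactness, finitely many matrices $K$ then give a piecewise constant schedule. This settles case 1, and case 2 when there is no measured parameter.

If $D_{22}\equiv0$, then (3) is affine in $K$. A partition of unity combines the finitely many matrices into a continuous schedule. □

## 3 Continuously Scheduled Controllers

By the theorem of Novikov and Boone [6, 18], some finitely presented group has an unsolvable word problem. Triangulate its presentation complex and subdivide barycentrically. This gives a fixed finite simplicial complex $\mathcal K$, with vertices $1,\dots,\nu$, that has two properties.

- Every set of pairwise adjacent vertices spans a simplex.
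- No algorithm decides whether a given closed edge path in $\mathcal K$ is contractible.

We identify $\mathcal K$ with the set of probability vectors in $\mathbb R^\nu$ whose support spans a simplex. Let $\mathcal N$ be the set of ordered pairs of distinct nonadjacent vertices, and put

$$\tau=\frac1{2\nu},\qquad M=\frac4{\tau^2},\qquad \varepsilon=\frac1{2M}.$$

The measured parameter, written $\vartheta$ in this section, ranges over the square $Q=[-1,1]^2$. Given a closed edge path, let $\ell:\partial Q\to\mathcal K$ traverse it piecewise linearly, with rational breakpoints. Extend $\ell$ to the *collar* $\{|\vartheta|_\infty\ge1/2\}$ by $\ell(\vartheta)=\ell(\vartheta/|\vartheta|_\infty)$. Inside the collar, interpolate linearly along rays to a vertex placed at the origin.

The extended map takes values in the probability vectors and has a computable Lipschitz constant. We can therefore compute a Bernstein approximation $g$ of it, with rational coefficients and values in the probability vectors, such that $|g-\ell|_1\le\varepsilon$ on $Q$. Put also

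$$\omega(\vartheta)=\bigl(1-(1-\vartheta_1^2)(1-\vartheta_2^2)\bigr)^k,\qquad\text{where }(7/16)^k\le\varepsilon/2.$$

Then $0\le\omega\le1$ on $Q$, $\omega=1$ on $\partial Q$, and $\omega\le\varepsilon/2$ off the collar.

The plant has one state $x$. Its control inputs are $u_j$ for $1\le j\le\nu$ and $v_{ij}$ for $(i,j)\in\mathcal N$. Its uncertain parameters are $\alpha_j,\beta_j,\eta_0,\eta_j,\eta_{ij}$. The equations are

$$\begin{aligned}
\dot x&=-2x+w+M\Bigl[\eta_0\Bigl(x-\sum_ju_j\Bigr)+\sum_{(i,j)\in\mathcal N}\eta_{ij}(\alpha_ju_i-v_{ij})+\sum_j\eta_j\,\omega(\vartheta)\bigl(u_j-g_j(\vartheta)x\bigr)\Bigr],\\
z&=x,\qquad y_0=x,\qquad y_j=\alpha_jx-\beta_ju_j\quad(1\le j\le\nu).
\end{aligned}\tag{4}$$

Only $g$ depends on the edge path. In particular, the numbers of inputs, outputs and parameters are fixed.

The three groups of terms in the bracket test the ratio $p=u/x$. Define its *defect* by

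$$\delta(\vartheta,p)=\max\Bigl\{\Bigl|1-\sum_jp_j\Bigr|,\ \max_{(i,j)\in\mathcal N}|p_i|\min(1,|p_j|),\ \omega(\vartheta)\,|p-g(\vartheta)|_\infty\Bigr\}.$$

**Lemma 2.** *Let $x>0$, $w=0$ and $u=xp$, and let $v$ be arbitrary. If $M\delta(\vartheta,p)\ge3$, then some value of $\theta_u$ gives*

$$\dot x=x,\qquad y=(x,0,\dots,0).$$

*This value can be chosen as a Borel function of $(\vartheta,p,v/x)$.*

**Proof.** Take $(\alpha_j,\beta_j)=\pm(p_j,1)/\max(1,|p_j|)$. With either sign, $y_j=0$.

Suppose the maximum defining $\delta$ is attained at a pair $(i,j)\in\mathcal N$. The two signs for the index $j$ give values of $\alpha_ju_i-v_{ij}$ that differ by $2x\delta$. So one of them has modulus at least $x\delta$.

Thus in every case some parameter $\eta$ has a coefficient $t$ in the bracket with $M|t|\ge3x$. Set this parameter equal to $3x/(Mt)$, and set the other parameters $\eta$ to zero. Then $\dot x=-2x+3x$. Resolving ties in a fixed order makes the choice Borel. □

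**Lemma 3.** *If a continuous map $p:Q\to\mathbb R^\nu$ satisfies $M\delta(\vartheta,p(\vartheta))\le4$ throughout $Q$, then the edge path is contractible.*

**Proof.** The hypothesis says that $\delta\le\tau^2$. Hence $\sum_jp_j\ge1-\tau^2>\nu\tau$, and some $p_j$ exceeds $\tau$. We obtain a continuous probability vector

$$\pi_i(\vartheta)=\frac{(p_i(\vartheta)-\tau)_+}{\sum_j(p_j(\vartheta)-\tau)_+}.$$

If $p_i,p_j>\tau$, then $|p_i|\min(1,|p_j|)>\tau^2$, so $(i,j)\notin\mathcal N$. The support of $\pi(\vartheta)$ therefore consists of pairwise adjacent vertices, and $\pi$ maps $Q$ into $\mathcal K$.

On $\partial Q$ we have $|p_i-\ell_i|\le\tau^2+\varepsilon\le\tau$. Thus $\ell_i(\vartheta)=0$ implies $\pi_i(\vartheta)=0$. The segment from $\pi(\vartheta)$ to $\ell(\vartheta)$ lies in one simplex of $\mathcal K$. So $\ell|_{\partial Q}$ is homotopic to $\pi|_{\partial Q}$, which extends over $Q$. □

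**Theorem 4.** *The plant (4) is computable from the edge path and has the following properties.*

1. *If the path is contractible, there is a quadratic solution at level 1 which is a static gain, polynomial in $\vartheta$, with entries in $[0,1]$.*
2. *If the path is not contractible, then for every continuous controller (2), of any order, there is a constant parameter value at which the closed loop is ill posed or has the eigenvalue 1.*
3. *In both cases, a static gain with a discontinuous schedule is a quadratic solution at level 1. If $\theta_u$ is also measured, a polynomial schedule suffices.*

*Consequently, no algorithm distinguishes the plants with $\gamma_{\rm opt}\le1$ from those with $\gamma_{\rm opt}=\infty$. The existence of a continuous quadratic solution is undecidable as well.*

**Proof.** 1) For a map $p$ from $Q$ to the probability vectors, consider the gain

$$u_j=p_j(\vartheta)\,y_0,\qquad v_{ij}=p_i(\vartheta)\,y_j.\tag{5}$$

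The loop is well posed, since $y_0$ determines $u$, then the $y_j$, and then $v$, which does not enter $y$. Moreover,

$$\alpha_ju_i-v_{ij}=\beta_jp_ip_j\,x.$$

The closed loop is therefore $\dot x=a(\theta)x+w$, $z=x$, where

$$|a(\theta)+2|\le M\Bigl(\sum_{(i,j)\in\mathcal N}p_ip_j+\omega\,|p-g|_1\Bigr).\tag{6}$$

If the path is contractible, there is a continuous $p:Q\to\mathcal K$ that equals $\ell$ on the collar. For this $p$, the sum over $\mathcal N$ vanishes. Also $\omega|p-g|_1\le\varepsilon$, both on the collar and off it. So the right-hand side of (6) is at most $1/2$.

For a sufficiently good Bernstein approximation of $p$, it is still less than 1. Then $a(\theta)<-1$, and (3) holds with $\mathcal P=\gamma=1$.

2) Suppose first that $A_K(\vartheta)$ has the eigenvalue 1 for some $\vartheta$. At $\theta_u=0$ the control does not act on $x$ or $y$, so the closed loop has this eigenvalue too.

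Otherwise, feed the controller with $y=e^t(1,0,\dots,0)$ and with a constant $\vartheta$. It has a solution proportional to $e^t$, with output

$$\bigl(D_K+C_K(I-A_K)^{-1}B_K\bigr)(\vartheta)\,y=e^t\bigl(p(\vartheta),\tilde v(\vartheta)\bigr).\tag{7}$$

The map $p$ is continuous. By Lemma 3, there is $\vartheta$ with $M\delta(\vartheta,p(\vartheta))>4$. Lemma 2 supplies a constant $\theta_u$ for which $x=e^t$ solves (4) and produces exactly the assumed $y$. Thus the closed-loop equations have a solution proportional to $e^t$ with nonzero state.

3) Use (5) with $p=\ell$ on the collar and with $p$ equal to a fixed vertex elsewhere. The right-hand side of (6) is again at most $1/2$. If $\theta_u$ is measured, the choice $u=g(\vartheta)y_0$, $v_{ij}=\alpha_ju_i$ annihilates the bracket in (4).

The last assertions follow from the choice of $\mathcal K$. □

**Corollary 5.** *The following statements hold already for the plants (4).*

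1. *Suppose an algorithm attaches to each plant a program $(D)$ with rational data, whose feasibility guarantees a continuous stabilizing controller. Then the program is infeasible for some plant with $\gamma_{\rm opt}\le1$.*
2. *No algorithm produces, for every plant, a sequence of rational lower bounds converging to $\gamma_{\rm opt}\in[0,\infty]$.*
3. *There is no computable function $s$ of the plant data such that every plant with $\gamma_{\rm opt}\le1$ is stabilized by an LFT controller of scheduling size at most $s$, even if the order is unrestricted.*

**Proof.** 1) Otherwise, Tarski's algorithm applied to $(D)$ would decide contractibility.

2) Contractible edge paths can be enumerated. Waiting for a lower bound greater than 1 would enumerate the other paths, and contractibility would be decidable.

3) For a stabilizing LFT controller of scheduling size at most $s$, the map $p$ in (7) is defined on all of $Q$. By Lemma 2 it satisfies $M\delta<3$.

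This map is obtained from a nonsingular linear system for the controller state and the scheduling signal. In that system $\vartheta$ occurs affinely, and in at most $s$ columns. By Cramer's rule, $p$ is a quotient of polynomials of degree at most $s$ whose denominator has no zero on $Q$.

The existence of such a quotient with $M\delta<3$ is a first-order sentence. By Lemma 3 it implies contractibility. If $s$ were as in the statement, the converse would hold too, and contractibility would be decidable. □

**Remark.** The obstruction is not due to linearity of the controller. Consider

$$\dot x_K=\varphi(t,x_K,y,\vartheta),\qquad (u,v)=\psi(t,x_K,y,\vartheta),$$

with $\varphi$ and $\psi$ continuous, and suppose the path is not contractible. Feed in $y=e^t(1,0,\dots,0)$. At a time $t_k$, Lemma 3 gives $\vartheta^k$ with $M\delta(\vartheta^k,e^{-t_k}u(t_k))>4$. Hold this value until the time $t_{k+1}$ at which the same quantity drops to 3, and choose $\theta_u(t)$ by Lemma 2.

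By uniform continuity, the times $t_k$ cannot accumulate while $x_K$ stays bounded. Hence either $x_K$ escapes in finite time, or $x(t)=e^t$ for all $t$. □

**Remark.** Proposition 1 shows that the feedthrough in (4) is necessary for the statement about quadratic solutions. For slowly varying $\vartheta$ it can be removed. Add the filters

$$\dot{\tilde x}=-2\tilde x+3x,\qquad \dot{\tilde u}=-2\tilde u+3u,$$

and replace $(x,u)$ by $(\tilde x,\tilde u)$ in the bracket and in $y_1,\dots,y_\nu$. Now $D_{22}\equiv0$. The filters have gain 1 on signals proportional to $e^t$, so part 2 of Theorem 4 is unchanged.

In the contractible case, use the polynomial gain (5) and put $\Delta=\tilde u-p(\vartheta)\tilde x$. If $w=0$ and $|\dot\vartheta|\le\rho$, then for some constant $C$,

$$\tfrac{d}{dt}|x|\le-2|x|+|\tilde x|+C|\Delta|,\qquad \tfrac{d}{dt}|\tilde x|\le3|x|-2|\tilde x|,\qquad \tfrac{d}{dt}|\Delta|\le C\rho|\tilde x|-2|\Delta|.$$

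This comparison system is stable for small $\rho$. So, for plants without feedthrough, it is undecidable whether some continuous controller is robustly stabilizing for some positive rate bound on $\vartheta$. □

## 4 Unrestricted Controllers

By part 3 of Theorem 4, switching overcomes the obstruction of Section 3. We now show that removing all restrictions on the controller does not make the optimum computable. In this section there is no measured parameter, and $w$ and $z$ are absent.

A *controller* is now any causal map from locally bounded measurable outputs to locally integrable inputs. It *achieves the rate $\lambda$* if, for some constant $C$,

$$|x(t)|\le Ce^{\lambda t}|x(0)|$$

for every admissible parameter trajectory and every closed-loop solution. Let $\lambda_{\rm opt}$ be the infimum of the achievable rates.

We begin with a device by which a linear plant tests a nonlinear relation. Let $P:\mathbb R^N\to\mathbb R^J$ be a homogeneous polynomial map of degree $2D+1$. Put $\Phi(X)=P(X)/|X|^{2D}$ and $\Phi(0)=0$. For parameters $\xi\in[-1,1]^N$ and $\sigma\in[-1,1]$, and for vectors $X\in\mathbb R^N$ and $W,v\in\mathbb R^J$, define

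$$\mu=\sigma\bigl(\xi^\kappa(\xi_iX_j-\xi_jX_i)\bigr)_{|\kappa|=2D+1,\ i<j},\qquad \mathbf e=\sigma\bigl(|\xi|^{2D+2}W-(\xi^TX)P(\xi)\bigr)+v.\tag{8}$$

Here $\kappa$ is a multi-index. Both expressions are linear in $(X,W,v)$ and polynomial in the parameters.

**Lemma 6.**

1. *For all $X,W,v$ there are $\xi,\sigma$, depending in a Borel way on these data, such that $\mu=0$ and $|\mathbf e|_1\ge|W-\Phi(X)|_1$.*
2. *There is a polynomial matrix function $G$ with the following property. If $X$ is a real multiple of a unit vector $U$ and $v=-G(U)\mu$, then*
$$\mathbf e=\sigma|\xi|^{2D+2}\bigl(W-\Phi(X)\bigr)\quad\text{for all }\xi,\sigma.$$

**Proof.** 1) Take $\xi=X/|X|$, or a fixed unit vector if $X=0$. Then $\mu=0$ and $\mathbf e=\sigma(W-\Phi(X))+v$. By the triangle inequality, one of the signs $\sigma=\pm1$ gives the bound.

2) The form

$$R_U(\xi)=|\xi|^{2D+2}P(U)-(\xi^TU)P(\xi)$$

has degree $2D+2$ and vanishes on the line through $U$. Write $\xi=(\xi^TU)U+\xi^\perp$, where $\xi^\perp_j=\sum_iU_i(U_i\xi_j-U_j\xi_i)$, and expand $R_U$ in powers of $\xi^\perp$. The term free of $\xi^\perp$ vanishes. Therefore

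$$R_U(\xi)=G(U)\bigl(\xi^\kappa(\xi_iU_j-\xi_jU_i)\bigr)_{\kappa,\,i<j}$$

with $G$ polynomial in $U$. For $X=tU$ we have $\Phi(X)=tP(U)$, and hence

$$\sigma\bigl(|\xi|^{2D+2}\Phi(X)-(\xi^TX)P(\xi)\bigr)=t\sigma R_U(\xi)=G(U)\mu.$$

The claim follows. □

We next choose $\Phi$. By the negative solution of Hilbert's tenth problem [16], there are fixed integers $l,k\ge1$ for which the following is undecidable: given an integer polynomial $f(n_1,\dots,n_l)$ of degree at most $k$, does $f$ have an integer zero?

Fix such an $f$. We use coordinates

$$\chi=(n,b,s,\zeta)\in\mathbb R^l\times\mathbb R\times\mathbb R\times\mathbb C^{l+1},$$

with $\mathbb C$ regarded as $\mathbb R^2$, and with the convention $n_0=1$. Put

$$\Gamma=\{\chi:\zeta_j=e^{in_js}\text{ for }0\le j\le l\},$$

$$q(\chi)=f(n)^2+\bigl((s-6)(1+b^2)-1\bigr)^2+\sum_{j=0}^l|\zeta_j-1|^2.$$

At a zero of $q$ on $\Gamma$ we must have $s=2\pi$, and $n$ must be an integer zero of $f$.

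We pass to homogeneous coordinates $Z=(m,\tilde n,\tilde b,\tilde s,\tilde\zeta)$, so that $Z=m(1,\chi)$ when $m\ne0$. Set $\tilde n_0=m$, and define

$$\begin{aligned}
\mathcal R&=\{m=0\}\cup\{m(1,\chi):m\in\mathbb R,\ \chi\in\Gamma\},\\
V(Z)&=\bigl(0,0,0,m^2,(i\tilde n_j\tilde\zeta_j)_{j}\bigr),\\
\Pi Z&=\bigl(m,\tilde n,\tilde b,0,(m,\dots,m)\bigr).
\end{aligned}$$

The set $\mathcal R$ is a closed cone, and it contains the range of $\Pi$. It is invariant under the flow of $\hat V(Z)=V(Z)/|Z|$, where $\hat V(0)=0$. Indeed, this flow keeps $m,n,b$ fixed, and for $m\neq0$ it gives $\dot s=m/|Z|$ and $\dot\zeta_j=in_j\zeta_j\dot s$.

We have $|V(Z)|\le|Z|^2$ and $\|V'(Z)\|\le2|Z|$. So $\hat V$ is Lipschitz with constant 3.

Compute a positive integer $c_f$ such that

$$|f(n')-f(n)|\le c_f(1+|n|)^{k-1}|n'-n|_\infty\quad\text{whenever }|n'-n|_\infty\le1+|n|.$$

With $D=k+\max(k,3)$, the expression

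$$H(Z)=100\cdot2^k(1+c_f)^2\,m^{2D}(1+|\chi|^2)^kq(\chi)$$

extends to a nonnegative form of degree $2D$. The function $(m^{2D}-H(Z))/|Z|^{2D-1}$ is homogeneous of degree one and smooth away from the origin. From the coefficients of $H$, compute an integer $L\ge1$ that is a Lipschitz constant for it.

Finally, let $X=(Z,a)$ with $a\in\mathbb R^4$, and define $\Phi=(F,E_1,E_2,O)$ by

$$F=\frac{a_1V(Z)+60a_2a_3Z}{|X|^2},\quad E_1=\frac{60a_2a_3(Z-\Pi Z)}{|X|^2},\quad E_2=\frac{a_4H(Z)}{|X|^{2D}},\quad O=\frac{a_4m^{2D}}{|X|^{2D}}.\tag{9}$$

This map has the form required in Lemma 6. The next two lemmas concern motions with $\dot Z+10Z=F$ and $E_1=E_2=0$. They show that such a motion can produce a substantial output $O$ from an arbitrarily small initial value exactly when $f$ has an integer zero.

**Lemma 7.** *Suppose $f$ has no integer zero, and let $\Psi(Z)=\operatorname{dist}(Z,\mathcal R)$. Then*

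$$|O(X)|\le|E_2(X)|+L\Psi(Z).\tag{10}$$

*Moreover, along every absolutely continuous curve $X(t)$, almost everywhere,*

$$\tfrac{d}{dt}\Psi(Z)\le-2\Psi(Z)+|E_1(X)|+|\dot Z+10Z-F(X)|.\tag{11}$$

**Proof.** Let $\chi\in\Gamma$ and $\epsilon=\sqrt{q(\chi)}$, and suppose first that $\epsilon\le1/10$. The second term of $q$ gives $6<s\le7.1$. The last term then gives $|s-2\pi|\le2\epsilon$, and integers $n'_j$ with $|n_js-2\pi n_j'|\le2\epsilon$. It follows that $|n'-n|_\infty\le\epsilon(1+|n|)$. Hence

$$1\le|f(n')|\le\epsilon(1+c_f)(1+|n|)^k.$$

Together with the trivial case $\epsilon>1/10$, this shows that $H(Z)\ge m^{2D}$ on $\mathcal R$. By the choice of $L$,

$$m^{2D}\le H(Z)+L\Psi(Z)|Z|^{2D-1}\quad\text{for all }Z.$$

Multiplying by $|a_4|/|X|^{2D}$ gives (10).

For (11), write $F=h\hat V(Z)+\rho Z$, where $h=a_1|Z|/|X|^2$ and $\rho=60a_2a_3/|X|^2$. Take $h=\rho=0$ at $X=0$. Note that $|h|\le1/2$.

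Let $Z'\in\mathcal R$ be a point nearest to $Z$. By invariance, $Z'+th\hat V(Z')$ is within $o(t)$ of $\mathcal R$. Thus, as $t\downarrow0$,

$$\Psi(Z+th\hat V(Z))\le(1+\tfrac32t)\Psi(Z)+o(t).$$

Since $\Psi$ is homogeneous and 1-Lipschitz, we obtain

$$\tfrac{d}{dt}\Psi\le(\tfrac32-10+\rho)\Psi+|\dot Z+10Z-F|.$$

Finally, $\Pi Z\in\mathcal R$ gives $\rho\Psi\le|\rho|\,|Z-\Pi Z|=|E_1|$. □

**Lemma 8.** *Suppose $f$ has an integer zero. There is a constant $C$ such that, for all sufficiently large $T$, there is a Lipschitz curve $X_*=(Z_*,a_*)$ on $[0,T]$ with the following properties.*

1. *$X_*(0)=X_*(T)=0$, and $X_*(t)$ is a real multiple of a unit vector $U(t)$ that is continuous in $t$.*
2. *$E_1(X_*)=0$ and $E_2(X_*)=0$.*
3. *$|\dot Z_*+10Z_*-F(X_*)|\le Ce^{-9T/2}$ almost everywhere.*
4. *$\int_0^Te^{-t}O(X_*(t))\,dt=-1$.*

**Proof.** Let $n$ be the integer zero, and choose $b$ with $(2\pi-6)(1+b^2)=1$. Put $a=|Z|\alpha(t)$, with $\alpha$ continuous and piecewise linear. The equation $\dot Z+10Z=F$ becomes

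$$\dot Z=-10Z+\frac{\alpha_1\hat V(Z)+60\alpha_2\alpha_3Z}{1+|\alpha|^2}.$$

Start at the point of norm $e^{-10T_1}$ with $m>0$ and $\chi=(n,b,0,1,\dots,1)$. Proceed in three stages.

- For a time $T_1$, keep $\alpha=(0,1,1,0)$. Then $\chi$ is constant and $|Z|$ grows like $e^{10t}$ up to 1.
- Bring $\alpha$ linearly to zero. Next let $\alpha_1$ alone make a positive excursion, of such a length that $s$ moves from $0$ to $2\pi$. This is possible because $m/|Z|$ is bounded below on this part of $\Gamma$. Now $q(\chi)=0$. Then let $\alpha_4$ alone make a positive excursion. This whole stage has a length $T_0$ and does not depend on $T_1$.
- For a time $T_1$, keep $\alpha=0$. Then $|Z|$ decays like $e^{-10t}$.

Throughout, $a_2a_3\ne0$ only where $Z=\Pi Z$, and $a_4\ne0$ only where $H(Z)=0$. So $E_1=E_2=0$.

Join the origin to the initial point, and the final point to the origin, by linear ramps of unit duration. The total length is $T=2T_1+T_0+2$, and properties 1 and 2 hold. The differential equation fails only on the ramps, where its error is at most a constant times $e^{-10T_1}$.

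The integral in property 4 equals $c_0e^{-T_1}$, with $c_0>0$ independent of $T_1$. Multiply the curve by $-e^{T_1}/c_0$. Since $\Phi$ is odd and homogeneous of degree one, this gives property 4. The error is now at most a constant times $e^{-9T_1}$, which gives property 3. □

We can now write down the plant. Its state is $x=(X,r,c)$ with $r,c\in\mathbb R$, and its inputs are $u_1\in\mathbb R^N$, $u_2\in\mathbb R$ and $v\in\mathbb R^J$. Let $u_1^Z$ be the $Z$-part of $u_1$. Define $\mu$ and $\mathbf e$ by (8), with

$$W=(u_1^Z,0,0,u_2).$$

The uncertain parameters are $\xi$, $\sigma$, the vectors $\eta_1,\eta_3\in[-1,1]^J$, and the scalar $\eta_2\in[-1,1]$. The equations are

$$\begin{aligned}
\dot X&=-10X+u_1,\\
\dot r&=-2r+\eta_1^T\mathbf e,\\
\dot c&=c+u_2+L\eta_2r+\eta_3^T\mathbf e,\\
y&=(c,\mu).
\end{aligned}\tag{12}$$

This plant has the form (1), with $D_{22}\equiv0$. Its dimensions, its number of parameters and a bound on its degree depend only on the fixed integers $l$ and $k$.

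**Theorem 9.** *The plant (12) is computable from $f$ and has the following properties.*

1. *If $f$ has an integer zero, then a linear periodic controller with one sample-and-hold element achieves the rate $-1$.*
2. *If $f$ has no integer zero, then for every locally integrable input there is an admissible parameter trajectory such that, from the initial state $(0,0,1)$,*
$$y(t)=(e^t,0)\quad\text{for all }t\ge0.$$
*In particular, no controller achieves a rate below $+1$.*

*Consequently, no algorithm distinguishes the plants with $\lambda_{\rm opt}\le-1$ from those with $\lambda_{\rm opt}\ge1$, even among plants of one fixed size.*

**Proof.** 1) Take $X_*$ and $U$ from Lemma 8, and write $c_j=c(jT)$ and $r_j=r(jT)$. At time $jT+t$, where $0\le t<T$, apply

$$u_1=c_j\bigl(\dot X_*(t)+10X_*(t)\bigr),\qquad u_2=c_j\,O(X_*(t)),\qquad v=-G(U(t))\,\mu.$$

Since $X_*$ vanishes at both ends,

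$$X(jT+t)=c_jX_*(t)+e^{-10(jT+t)}X(0).$$

The signal $\mathbf e$ is linear in these two contributions. Apply part 2 of Lemma 6 to the first of them. Properties 2 and 3 of Lemma 8 then give, on the $j$th period and for every admissible parameter trajectory,

$$|\mathbf e|_1\le Ce^{-9T/2}|c_j|+\beta_j,\qquad \beta_j=C_Te^{-10jT}|X(0)|.$$

Here and below, $C$ denotes constants independent of $T$, and $C_T$ denotes constants that may depend on $T$.

By property 4, the input $u_2$ cancels the free response $e^Tc_j$ at the end of the period. Variation of constants yields

$$\begin{aligned}
|r_{j+1}|&\le e^{-2T}|r_j|+Ce^{-9T/2}|c_j|+\beta_j,\\
|c_{j+1}|&\le Ce^{T}\bigl(|r_j|+e^{-9T/2}|c_j|+\beta_j\bigr).
\end{aligned}$$

The quantity $S_j=|c_j|+e^{3T}|r_j|$ therefore satisfies

$$S_{j+1}\le Ce^{-3T/2}S_j+C_Te^{-10jT}|X(0)|.$$

Fix $T$ so large that $Ce^{-3T/2}\le e^{-T}$. Then $S_j\le C_Te^{-jT}|x(0)|$. Within each period the state is bounded by $C_T(S_j+e^{-10jT}|X(0)|)$. Thus the rate $-1$ is achieved.

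2) The input determines $X(t)$ and $W(t)$ independently of the parameters. Choose $\xi(t)$ and $\sigma(t)$ by part 1 of Lemma 6. Then $\mu=0$. Since $u_1^Z=\dot Z+10Z$, we also have

$$|\mathbf e|_1\ge|\dot Z+10Z-F(X)|+|E_1(X)|+|E_2(X)|+|u_2-O(X)|.\tag{13}$$

Take $\eta_1=\operatorname{sign}\mathbf e$, componentwise, so that $\dot r=-2r+|\mathbf e|_1$. Both $r$ and $\Psi(Z)$ start at zero. Comparing with (11) and using (13), we get $r(t)\ge\Psi(Z(t))$ for all $t$. Now (10) and (13) give

$$|u_2|\le|u_2-O|+|E_2|+L\Psi\le|\mathbf e|_1+Lr.$$

Put

$$\eta_2=-\frac{u_2}{|\mathbf e|_1+Lr},\qquad \eta_3=\eta_2\operatorname{sign}\mathbf e,$$

with $\eta_2=0$ when the denominator vanishes. These parameters are measurable and lie in $[-1,1]$. They cancel $u_2$ exactly in the third equation of (12). Hence $\dot c=c$ and $y=(e^t,0)$.

Given any controller, apply this construction to the input with which it responds to the signal $(e^t,0)$. The result is a closed-loop solution with $|x(0)|=1$ and $|x(t)|\ge e^t$.

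The last assertion follows from the choice of $l$ and $k$. □

**Remark.** Part 2 uses neither continuity nor finite memory of the controller, and not even its causality. It therefore covers adaptive controllers, probing signals and switching logic. The conclusion of the theorem holds for every class of controllers that contains the periodic ones of part 1. Those controllers use exact measurements and may have a very large overshoot. □

## 5 Comparison with Earlier Work

Static output feedback stabilization has recently been shown to be NP-hard [1, 14], and hard for the existential theory of the reals [13]. That problem is nevertheless decidable. The rational undecidability of simultaneous stabilization [4] excludes a particular kind of criterion, rather than all algorithms.

Turing undecidability is known for the boundedness of matrix products [5]. Recent preprints prove it for uniform stability of continuous-time switched linear systems [26] and for Lyapunov stability of polynomial vector fields [11]. These are exact questions about a stability boundary. They do not exclude approximation, and the joint spectral radius can in fact be computed to any accuracy [10]. Theorems 4 and 9 leave a fixed gap between the two alternatives. In Theorem 4, moreover, the successful closed loops all have the Lyapunov function $x^2$, so the difficulty lies entirely in the synthesis.

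The closest precedent for Theorem 9 that we know is the inapproximability of planning in partially observed Markov decision processes [15]. In that setting the controller has discrete actions, whereas (12) is linear in the state and the input. The case of constant parameters is quite different: in discrete time and with the state measured, every compact set of stabilizable plants admits one nonlinear stabilizing controller [22].

Topological obstructions to continuous feedback go back to Brockett [7]. For parametrized families without uncertainty, pointwise stabilizability does yield continuous stabilizing schedules; see [23]. Lee [12] uses the topology of sets of stabilizing gains to exclude LMI reformulations. Section 3 shows that with both kinds of parameters present, the obstruction to interpolating robust point designs can encode a word problem.

Several ingredients of the proofs are borrowed. Franek and Krčál [9] used undecidable extension problems in the study of robust solvability of equations. Recognizing integers through trigonometric functions is Richardson's idea [20]. Hiding a sign behind zero information, as in Lemmas 2 and 6, is the standard lower-bound argument of optimal recovery [17]. The truncation and partition-of-unity arguments in Proposition 1 are standard.

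## 6 Concluding Remarks

For general LFT plants with time-varying parameters, the optimum of robust gain-scheduling design cannot be approximated by any algorithm, whether the controller is continuously scheduled or unrestricted. The conservatism of programs such as $(D)$ is therefore unavoidable. Proposition 1 identifies a version of the problem that can be solved exactly, namely design with a constant quadratic Lyapunov function and a switching schedule.

Three questions are not settled here. The first is whether continuous quadratic design is decidable with a single measured parameter and an uncertain feedthrough. The second is whether Theorem 9 holds when only $A$ is uncertain and depends affinely on the parameters. The third is whether measurement noise of a prescribed relative size makes $\lambda_{\rm opt}$ computable.
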